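# Division of labour among cooperating consumers: a sharp threshold for long seasons and the worth of $k$ castes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical consumers begin a season with no energy, and share their time between feeding on an exhaustible resource and laying eggs. The known collective optimum of this model gives every individual the same schedule. We ask whether the population can lay more eggs by splitting into castes that differ only in their schedules.

Let $c$ be the depletion rate of the resource, in units of the decay rate of energy. For long seasons, the answer changes at $c=16/3$. For each $c<16/3$, once the season is long enough, every polymorphic population does strictly worse than the monomorphic optimum. For each $c>16/3$, once the season is long enough, two castes do strictly better.

For a fixed season length and $c\ge1$, we also determine the least loss of eggs with $k$ castes, up to a bounded term. Suitably scaled, it is $\ln c$ for one caste and $\ln_kc+\ln_{k+1}c$ for $k\ge2$ castes, uniformly in $k$, where $\ln_k$ is the $k$-fold iterated logarithm.

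**Key-words:** Resource-Consumer Model, Optimal Control, Polymorphism, Division of Labour

## 1 Introduction

### 1.1 Context and contribution

Optimal control has long been used to explain how organisms divide their effort between growth and reproduction [1]. Akhmetzhanov, Grognard and Mailleret [2] posed this problem for a population that depletes its resource during a season. When the season is long, the best common schedule is to feed, then to follow a singular arc on which feeding and reproduction are mixed, and finally to reproduce. The invasion of this optimum by selfish mutants is studied in [3, 4].

Bernhard, Grognard, Mailleret and Akhmetzhanov [3, §4.3] also wrote the model at the level of individuals. They observed that a mixed control cannot be read as a mixture of individuals using pure controls, because energy and behaviour become correlated. They did not determine the sign of this effect. If it can be favourable enough, the collective optimum is not the best that cooperators can do.

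There is a reason to expect this. A feeding individual forgoes eggs in proportion to its own energy. The last part of the resource is slow to collect, and is best left to individuals whose reserves are still empty. On the other hand, keeping such individuals in reserve delays the harvest and spreads it unevenly.

We prove two results on this trade-off, for zero initial energy. Theorem 1 locates the long-season threshold at $c=16/3$. Below it, the comparison is with all populations, not only with small perturbations of the optimum. Theorem 2 shows that, for a fixed season and large $c$, each additional caste takes one more logarithm of the loss.

Explanations of division of labour commonly rest on accelerating returns or synergies [5], or on the transfer of an intermediate product between specialists [6]. Here nothing is transferred, and all individuals have the same abilities. It is also known in team theory that identical agents may need different control laws [7]. We know of no earlier study of the polymorphic optimum of the present model. Our proof of Theorem 1 uses Carathéodory's classical verification method, together with the reduction to the variable $p/n$ used in [3, 4].

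### 1.2 The model

Following [3, §4.3], individuals are the points $\omega$ of a probability space, with expectation $\mathbb E$. A *population* is a jointly measurable control $v(\omega,t)\in[0,1]$, $0\le t\le T$, where $v=1$ means feeding. Put $u=\mathbb Ev$. The individual energy $\pi$ and the resource $n$ obey
$$\dot\pi=-\pi+nv,\qquad \dot n=-cnu,\qquad \pi(0)=0,\quad n(0)=1, \tag{1}$$
and the mean number of eggs is
$$F=\int_0^T\mathbb E[(1-v)\pi]\,\mathrm dt. \tag{2}$$
The parameter $c>0$ is proportional to the density of consumers. The normalization and the zero initial energy are those of [4]. In the units of [3], read $c/a$ for $c$ and $aT$ for $T$.

A population has *$k$ castes* if $v(\omega,\cdot)$ ranges over at most $k$ functions. It is *monomorphic* if it has one caste, up to null sets. Let $F_k$ be the supremum of $F$ over populations with $k$ castes, of any proportions, and let $F_\infty$ be the supremum over all populations. Thus $F_1$ is the collective optimum of [2, 3].

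For finite $k$, the value $F_k$ is unchanged if controls must be piecewise constant with values in $\{0,1\}$, as in [3, §4.3]. Indeed, such controls are weak-$*$ dense, and weak-$*$ convergence of the $k$ controls gives uniform convergence of the states, hence convergence of $F$.

## 2 Monomorphic optimum

### 2.1 The role of the variance

Let $p=\mathbb E\pi$, $x=p/n$, $S=\operatorname{Var}\pi$ and $J(u)=\int_0^T(1-u)p\,\mathrm dt$. Then $\dot x=-x+(1+cx)u$, and
$$\dot S=-2S+2n\operatorname{Cov}(\pi,v),\qquad |\operatorname{Cov}(\pi,v)|\le\sqrt{Su(1-u)}. \tag{3}$$
Since $F=J(u)-\int\operatorname{Cov}(\pi,v)$, an integration by parts gives
$$F=J(u)+\int_0^T\frac Sn\Big(\frac{cu}2-1\Big)\mathrm dt-\frac{S(T)}{2n(T)}. \tag{4}$$
Variance is therefore useful only while $cu>2$.

### 2.2 The reference trajectory

In the rest of Sections 2 and 3, $c$ is fixed and $T$ is large. The symbols $O$ and $o$ refer to $T\to\infty$ and are uniform in the population.

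The singular arc of [2, 3] is given by
$$u=\frac{2x}{2+cx},\qquad \dot x=\frac{cx^2}{2+cx},\qquad T-t=-\ln x+\frac2{cx}-\frac4c .$$
It ends at $\hat t=T-\ln2$, $x=1/2$. The reference trajectory $(x^*,u^*)$ feeds until it meets this arc, follows it until $\hat t$, and then uses $u=0$. It meets the arc at a time $\varepsilon$ and a height $r_*$ with
$$\varepsilon\sim\frac2{cT},\qquad r_*=\varepsilon+O(\varepsilon^2).$$

For any population, $\xi=xe^{t-T}$ satisfies $\dot\xi=e^{t-T}(1+cx)u\ge0$. Along the reference trajectory, $\xi^*$ increases strictly from $0$ to $1/4$ on $[0,\hat t]$. We may thus define a clock $\tau(t)\in[0,\hat t]$ and a height $r(t)$ by
$$\xi^*(\tau)=\min(\xi,1/4),\qquad r=x^*(\tau).$$
While $\xi\le1/4$, the *delay* $\Delta=t-\tau$ satisfies $r=xe^\Delta$. When $\xi>1/4$, we take this relation as the definition of $\Delta$.

Let $t_*$ be the first time at which $\tau=\varepsilon$, with $t_*=\infty$ if there is none. Before $t_*$,
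$$\dot\tau=u\,\frac{e^\Delta+cr}{1+cr},\qquad \Delta\ge0,\qquad u\le\dot\tau\le e^\Delta u. \tag{5}$$
Here $\Delta\ge0$ because $\Delta<0$ would force $\dot\Delta>0$. After $t_*$, we have $\dot r=\rho u$ with
$$\rho=\frac{cr(e^\Delta+cr)}{2(1+cr)}\ \text{ if }\xi<\tfrac14,\qquad \rho=0\ \text{ otherwise}. \tag{6}$$

### 2.3 The cost of leaving it

Let $\bar r$ solve, on $[0,\hat t]$,
$$\bar r'=-u^*+x^*\frac{1+c\bar r}{1+cx^*},\qquad \bar r(\hat t)=\tfrac12 .$$
We always evaluate it at $\tau$. For $\tau\ge\varepsilon$, it equals $r$. For $\tau\le\varepsilon$, we have $\bar r'=-1+O(\varepsilon)$, so that
$$r\le r_*\le\bar r,\qquad \bar r-r=(2+O(\varepsilon))(\varepsilon-\tau). \tag{7}$$

Define $\psi$ by $c\,\psi(\xi^*(\tau))=1-r-\bar r-cr\bar r$, and by $\psi(\xi)=-\xi$ for $\xi\ge1/4$. Differentiation gives $\psi'=-\bar re^{T-\tau}$ on $[0,1/4]$. The function $\bar re^{T-\tau}$ decreases to $1$, so $\psi$ is $C^1$ and $\psi(\xi)\ge-\xi$.

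Put $V=p+n\psi(\xi)$. Then $V(T)\ge0$, and direct differentiation gives
$$\dot V+(1-u)p=-nRu,\qquad R=\begin{cases}(e^\Delta-1)(\bar r-x),&\xi\le1/4,\\ x-1+\xi/x,&\xi\ge1/4.\end{cases} \tag{8}$$
In particular,
$$R\ge4r_*\sinh^2\frac\Delta2\quad(t\le t_*),\qquad R\ge\frac{(x-r)^2}x=4r\sinh^2\frac\Delta2\quad(t\ge t_*). \tag{9}$$
On the reference trajectory, $Ru$ and $V(T)$ vanish. We recover its optimality among monomorphic populations, with $F_1=\psi(0)=1/c+O(\varepsilon)$, and obtain
$$J(u)=F_1-\int_0^TnRu\,\mathrm dt-V(T). \tag{10}$$

## 3 Long seasons

### 3.1 The threshold

**Theorem 1.** *In the model (1)–(2):*

1. *If $c\le2$, then $F_\infty=F_1$ for every $T$.*
2. *If $2<c<16/3$, there is $T_0(c)$ such that, for $T\ge T_0(c)$, every population that is not monomorphic has $F<F_1$. In particular $F_\infty=F_1$.*
3. *If $c>16/3$, then*
$$\liminf_{T\to\infty}T^3(F_2-F_1)\ge\frac{(3c-16)^2}{32c^4}.$$

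The first assertion follows from (4). We prove the third, and then the second.

### 3.2 The monomorphic optimum can be beaten

Fix $f\in(0,1)$. A caste of mass $1-f$ feeds on $[0,\varepsilon]$ and stops. A caste of mass $f$ starts feeding at $3\varepsilon/4$. It goes on until the two energies coincide, at a time $t_2=7\varepsilon/4+O(\varepsilon^2)$.

From then on the castes act alike. Since $x(t_2)=x^*(t_2)+O(\varepsilon^2)$, they can reach the singular arc either with $u=1$ in time $O(\varepsilon^2)$, or with $u=0$ in time $O(\varepsilon)$. They then follow $u^*$, so that $V(T)=S(T)=0$.

Let $Z(t)=\int_t^{t_2}u$ for $t\le t_2$, and $Z=0$ afterwards. Until this last junction,
$$R=2Z\int_0^t(1-u)+O(\varepsilon^3).$$
Before $t_*$, this follows from (7), (8) and $\tau=\int_0^tu+O(\varepsilon^2)$. After $t_*$, we have $Z=O(\varepsilon^2)$, $r_*\le r\le xe^t$ and $x\le\varepsilon+O(\varepsilon^2)$, so $R=(x-r)^2/x=O(\varepsilon^3)$.

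Since $\int2Zu\int_0^t(1-u)=\int Z^2(1-u)$, formulas (4) and (10) give
$$F-F_1=\frac c2\int Su-\int\big[S+Z^2(1-u)\big]+O(\varepsilon^4).$$
Here $S=f(1-f)\delta^2$, where $\delta$ is the energy gap. Up to $O(\varepsilon^2)$, this gap rises with slope $1$ to $3\varepsilon/4$, stays there for a time $\varepsilon/4$, and falls with slope $-1$. Integrating, up to $O(\varepsilon^4)$,
$$\int Su=\tfrac9{32}f(1-f)\varepsilon^3,\qquad \int\big[S+Z^2(1-u)\big]=\tfrac34f\varepsilon^3.$$
Hence
$$F-F_1=\frac{3f}4\Big(\frac{3c}{16}(1-f)-1\Big)\varepsilon^3+O(\varepsilon^4).$$
For $c>16/3$, take $f=\frac12-\frac8{3c}$. The coefficient of $\varepsilon^3$ becomes $(3c-16)^2/(256c)$, which proves the third assertion.

### 3.3 An inequality for the first meal

We now show that no other staggering of the first meal lowers the threshold. We first neglect decay and depletion.

**Lemma 1.** *Let $\dot y=v\in[0,1]$ on $[0,\Theta]$, with $y(\omega,0)=0$. Put*
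$$u=\mathbb Ev,\qquad S=\operatorname{Var}y,\qquad Z(t)=\int_t^\Theta u,\qquad \zeta=\mathbb Ey(\Theta)-y(\Theta).$$
*For each $\kappa\in(0,1)$ there is a constant $C_\kappa$, depending only on $\kappa$, such that*
$$\Big(\frac53-\kappa\Big)\int_0^\Theta Su\le\int_0^\Theta(Z^2+S)(1-u)+\frac13\mathbb E\zeta_+^3+C_\kappa\mathbb E\zeta_-^3 .$$

*Proof.* Let $Y=Z(0)\le\Theta$, $z=Y-y$ and $A=\mathbb E\int z^2(1-v)$. A prime denotes an independent individual. From $\mathbb Ez^2=Z^2+S$ we get
$$A=\int(Z^2+S)(1-u)+\int Su+\tfrac13\mathbb E\zeta^3,\qquad \int Su=\mathbb E\int z^2v'-\tfrac13Y^3.$$
It therefore suffices to prove, for every $\eta>0$, that
$$\int Su\le(\tfrac38+\eta)A+C(\eta)\,\mathbb E\zeta_-^3. \tag{11}$$

Let $\tilde z=z_+$, continued after $\Theta$ with slope $-1$ until it vanishes, and let $\tilde v=-\dot{\tilde z}$. Put $m=z(Y)\ge0$. On $[0,Y]$ we have $z\ge m$ and $\int_0^Y(1-v)=m$, so $\mathbb Em^3\le A$. No $z$ is negative before time $Y$. Hence
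$$\int_0^\Theta z^2v'\le\int_0^\infty\tilde z^2\tilde v'+m^2\zeta'_-+\zeta_-^2(m'+\zeta'_-).$$
By Young's inequality, the last two terms have expectation at most $\eta A+C(\eta)\mathbb E\zeta_-^3$.

Now let $w=\min(\tilde z,\tilde z')$ and $\delta=|\tilde z-\tilde z'|$. The speeds $\alpha=-(\dot w+\dot\delta)$ and $\beta=-\dot w$ lie in $[0,1]$. Differentiating $(w+\delta)w^2-w^3/3$ shows that
$$\int_0^\infty(\tilde z^2\tilde v'+\tilde z'^2\tilde v)=\tfrac23Y^3+\int_0^\infty\delta^2\beta .$$
Consider the $C^1$ function
$$\Phi(w,\delta)=\begin{cases}\delta(w+\delta)^2-\frac89\delta^3,&\delta\le3w,\\[2pt] \frac83\delta^2w,&\delta\ge3w.\end{cases}$$
In both regions,
$$\Phi_\delta\ge0,\qquad \Phi_w\ge\tfrac83\delta^2,\qquad \Phi_\delta-\Phi_w+\tfrac83\delta^2\le(w+\delta)^2.$$
These are the cases $(\alpha,\beta)=(1,0),(1,1),(0,1)$ of the inequality
$$\dot\Phi+\tfrac83\delta^2\beta\le(w+\delta)^2(1-\alpha).$$
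It is trivial at $(0,0)$ and affine in $(\alpha,\beta)$, so it always holds.

Its right side is at most $\tilde z^2(1-\tilde v)+\tilde z'^2(1-\tilde v')$, and $\Phi$ vanishes at both ends of the path. Thus $\frac83\mathbb E\int\delta^2\beta\le2A$, which gives (11). ∎

### 3.4 An unbeatable strategy

Let $2<c<16/3$. We must also rule out gains made later in the season, possibly far from the reference trajectory. To that end we add a weighted variance to $V$. The weight is constructed in the appendix.

**Lemma 2.** *For every population there is a positive Lipschitz function $H(t)$, with $\dot H/H=(1-u)g_0+ug_1$ almost everywhere, such that:*

- *(a) $g_0\le2$ and $(H-1)^2\le2RH(2-g_0)$.*
- *(b) Before $t_*$, $g_1\le0$ and $H\le e^\Delta$. After $t_*$, $g_1<2-c$.*
- *(c) Where $x,r,r_*\le\eta$ with $\eta$ small, $H(2-g_0)\ge2-O(\eta)$ and $(H-1)^2\le O(\eta)RH(2-g_0)$.*

If $t_*=\infty$, then (5) gives $F\le\int p\le\int u\le\varepsilon<F_1$. Assume therefore that $t_*\le T$.

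The function $W=V+HS/(2n)$ satisfies $W(0)=F_1$ and $W(T)\ge0$. Hence $F-F_1\le\int_0^T\mathcal E$, where $\mathcal E=\dot W+\mathbb E[(1-v)\pi]$. By (3) and (8),
$$\mathcal E=-nRu+(H-1)\operatorname{Cov}(\pi,v)-\frac{HS}{2n}(2-g_0)(1-u)+\frac{HS}{2n}(g_1+c-2)u. \tag{12}$$
By (3), (a) and the inequality of arithmetic and geometric means, the first three terms have a nonpositive sum. So after $t_*$ we have $\mathcal E\le0$, strictly wherever $Su>0$.

Let $\mathcal T=[0,\max(t_*,\varepsilon^{1/8})]$. Since $\int_{\mathcal T}u\le\varepsilon^{1/8}$, we have $n=1-o(1)$ and $x=o(1)$ on $\mathcal T$. Also $r=o(1)$ there, because $r\le r_*$ before $t_*$ and $r\le xe^t$ afterwards. Put
$$G=\int_0^{t_*}S\dot\tau\,\mathrm dt,\qquad K=\int_{\mathcal T}\big[Ru+S(1-u)\big]\mathrm dt .$$
Using (b), (c) and (5) in (12), we obtain
$$\int_{\mathcal T}\mathcal E\le(1+o(1))\frac{c-2}2\,G-(1-o(1))K. \tag{13}$$
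We shall prove that, for each fixed $\kappa\in(0,1)$,
$$(\tfrac53-\kappa)\,G\le(1+o(1))K. \tag{14}$$

**Large deviations.** By (3) and the Cauchy–Schwarz inequality, $S\le2\sqrt{\varepsilon K}$ on $[0,t_*]$. Thus $G\le2\varepsilon^{3/2}K^{1/2}$. If $K\ge16\varepsilon^3$, then $G\le K/2$ and (14) holds. We may therefore assume that $S\le8\varepsilon^2$ on $[0,t_*]$.

**Long delays.** Let $t_1=\min(t_*,\varepsilon^{1/4})$. For $t_1<t<t_*$, we have $\Delta\ge\varepsilon^{1/4}/2$. By (5) and (9),
$$Ru\ge r_*(1-e^{-\Delta})^2\dot\tau\ge\tfrac15\varepsilon^{3/2}\dot\tau. \tag{15}$$
This interval thus contributes at most $40\sqrt\varepsilon\,K$ to $G$.

**The first meal.** On $[0,t_1]$, (5) gives $\dot\tau=(1+o(1))u$ and $\dot\Delta\ge1-u-2\Delta$. Hence $\Delta\ge(1-o(1))\int_0^t(1-u)$.

Let $Z(t)=\int_t^{t_1}u$, which is at most $\varepsilon-\tau$. By (7) and (8), $R\ge(2-o(1))Z\Delta$, so that
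$$\int_0^{t_1}Ru\ge(1-o(1))\int_0^{t_1}Z^2(1-u).$$
In the new time $\int_0^tn(s)e^s\,\mathrm ds$, the variable $y=e^t\pi$ has derivative exactly $v$, and Lemma 1 applies. These changes multiply each integral by $1+o(1)$. With $D=e^t(p-\pi)$ and $\zeta=D(t_1)$, we get
$$(\tfrac53-\kappa)\int_0^{t_1}S\dot\tau\le(1+o(1))\Big\{\int_0^{t_1}\big[Ru+S(1-u)\big]+\tfrac13\mathbb E\zeta_+^3+C_\kappa\mathbb E\zeta_-^3\Big\}.$$
To finish the proof of (14), it remains to show that
$$\tfrac13\mathbb E\zeta_+^3+C_\kappa\mathbb E\zeta_-^3\le(1+o(1))K_1,\qquad K_1=\int_{t_1}^{\varepsilon^{1/8}}\big[Ru+S(1-u)\big]. \tag{16}$$

**Further feeding is expensive.** For $t_1+h\le\varepsilon^{1/8}$, let $U(h)=\int_{t_1}^{t_1+h}u$. We claim that, uniformly in $h$,
$$U(h)^3\le o(1)(K_1+h^3). \tag{17}$$
Split $U(h)$ into its parts $U_1$ before $t_*$ and $U_2$ after $t_*$. Since $U_1\le\varepsilon$, (15) gives $U_1^3\le5\sqrt\varepsilon K_1$.

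After $t_*$, put $d=x-r$ and $w=\int_{t_*}^tu$. By (6), $\rho=o(1)$, so $\dot d=u+o(1)$ and $d=d(t_*)+w+o(1)h$. By (9), $d^2\le o(1)R$. Therefore
$$\frac{U_2^3}{12}\le\int_0^{U_2}(d(t_*)+w)^2\,\mathrm dw\le o(1)(K_1+h^3),$$
which proves (17).

**Catching up.** For each individual, put $Q=\int_{t_1}^{\varepsilon^{1/8}}D^2(1-u)$. Then $\mathbb EQ\le(1+o(1))K_1$. Moreover $|\zeta|\le2\varepsilon^{1/4}$, and $\dot D=ne^t(u-v)$ lies between $-1-o(1)$ and $2u$.

If $\zeta>0$, then $D(t_1+h)\ge\zeta-(1+o(1))h$. With (17), this gives
$$Q\ge(1-o(1))\frac{\zeta^3}3-\zeta^2U(\zeta)\ge(1-o(1))\frac{\zeta^3}3-o(1)K_1 .$$

If $\zeta<0$, take $h=(4C_\kappa+1)|\zeta|$, which is admissible for large $T$. When $U(h)\le|\zeta|/4$, we have $|D|\ge|\zeta|/2$ on $[t_1,t_1+h]$, and so $Q\ge C_\kappa|\zeta|^3$. Otherwise, (17) gives $|\zeta|^3\le o(1)K_1$.

Taking expectations proves (16), and hence (14).

**Conclusion.** Since $(c-2)/2<5/3$, we can choose $\kappa$ so that (13) and (14) give $\int_{\mathcal T}\mathcal E\le-\gamma K$, for some $\gamma>0$ and all large $T$. Thus $F\le F_1$.

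Equality forces $K=0$, and $Su=0$ almost everywhere outside $\mathcal T$. Then $Su(1-u)=0$ almost everywhere, and (3) gives $S\equiv0$. The population is monomorphic. Theorem 1 is proved. ∎

## 4 Dense populations

### 4.1 The loss

We now fix $T$ and let $c$ vary. From $\int p=\int nu(1-e^{t-T})$ and an integration by parts,
$$F=\frac{1-e^{-T}}c-\frac L{c^2},\qquad L=c\int_0^Te^{t-T}n\,\mathrm dt+c^2\int_0^T\mathbb E[\pi v]\,\mathrm dt. \tag{18}$$
The first term of $F$ is the output that would result if the whole resource were eaten instantly at time $0$. The *loss* $L$ counts the eggs lost through late feeding and through time spent feeding. Let $L_k$ be its infimum over populations with $k$ castes.

Write $\ln_k$ for the $k$-fold iterate of $y\mapsto\ln\max(y,1)$, and $\exp_k$ for that of $\exp$, with $\exp_0$ the identity.

**Theorem 2.** *For each $T>0$ there is a constant $C_T$ such that, for all $c\ge1$ and all $k\ge2$,*
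$$|L_1-\ln c|\le C_T,\qquad |L_k-\ln_kc-\ln_{k+1}c|\le C_T .$$

In the proof, $C$ denotes absolute constants and $C_T$ constants that depend only on $T$.

### 4.2 Feeding in turn

Write $n=e^{-\ell}$, and choose levels $0=h_0\le h_1\le\dots\le h_k$ with $h_k\ge\ln c$. Caste $j$, of mass $f_j$, feeds only while $\ell$ goes from $h_{j-1}$ to $h_j$. If the season ends first, the schedule is cut short.

During this meal, $\dot\ell=cf_j$ and $c\pi_j\le e^{-h_{j-1}}/f_j$. Its contribution to $L$ is therefore at most $a_j/f_j$, where $a_j=e^{-h_{j-1}}(1+h_j)$. The time after the last meal contributes at most $1$. Taking $f_j$ proportional to $\sqrt{a_j}$, we find
$$L_k\le1+\Big(\sum_{j=1}^k\sqrt{a_j}\Big)^2.$$
For $k=1$, the choice $h_1=\ln c$ gives $L_1\le\ln c+2$.

For $k\ge2$, put $\lambda=\ln_kc$, $b=\ln(2+\lambda)$ and $h_j=\exp_{j-1}(\lambda)+jb$. Since $e^\lambda\ge\max(1,b)$,
$$a_1=1+\lambda+b,\qquad a_j\le(j+2)(2+\lambda)^{1-j}\quad(j\ge2).$$
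Hence $\sum_{j\ge2}\sqrt{a_j}\le C/\sqrt{2+\lambda}$, and $L_k\le\lambda+b+C$. As $b\le\ln_{k+1}c+\ln3$, this is the upper bound.

### 4.3 How far $k$ castes can deplete the resource

The lower bound must allow for mixed, overlapping and repeated meals. Call a *schedule* a family of weights $f_1,\dots,f_k>0$ of sum $1$, together with nondecreasing Lipschitz functions $\ell_1,\dots,\ell_k$ on a compact interval, all starting from $0$. Put
$$\ell=\sum_i\ell_i,\qquad m_i(t)=\int_0^te^{-\ell}\,\mathrm d\ell_i,\qquad I=\sum_i\frac1{f_i}\int m_i\,\mathrm d\ell_i .$$
Thus $m_i$ is the amount eaten by caste $i$, and $\sum m_i=1-e^{-\ell}$. We call $I$ the *cost*, and the final value $N$ of $\ell$ the *depth*.

**Lemma 3.** *If $I\le\Lambda$, then $N\le\exp_{k-1}(2\Lambda+4)$. If moreover $k\ge2$ and $\Lambda\ge2$, then $N\le\exp_{k-2}(Ce^\Lambda/\Lambda)$.*

*Proof.* For $k=1$, we have $I\ge N-1$. Let $k\ge2$, and use $\ell$ as the time variable. Say that caste $i$ is *sated* at level $h$ if $m_i/f_i\ge e^{-h}$ there. A sated caste remains sated.

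**Using up the castes.** Let $h'=h+1+\Lambda e^h$, and suppose $h'\le N$. The castes sated at $h$ account for at most $\Lambda e^h$ of the increase of $\ell$ from $h$ to $h'$. The others account for at least $1$, and so eat at least $e^{-h'}$. One of them is therefore sated at $h'$.

With $B=\ln(2\Lambda+2)$, we have $h'+B\le e^{h+B}$. Starting from two sated castes, this step cannot be made $k-1$ times. Consequently,
$$\text{if two castes are sated at level }h,\text{ then }N\le\exp_{k-1}(h+B). \tag{19}$$

**The first bound.** Suppose that no caste, except possibly caste 1, is sated at a level $h\le N$. The total $\mu$ eaten by the others is then at most $e^{-h}$ up to that level. Since $m_1=1-e^{-\ell}-\mu$ and $\mathrm d\ell_1=\mathrm d\ell-e^\ell\mathrm d\mu$,
$$\Lambda\ge\int_0^hm_1\,\mathrm d\ell_1\ge(h-1-he^{-h})-1>h-3.$$
So either $N<\Lambda+3$, or (19) applies with $h=\Lambda+3$. As $B\le\Lambda+1$, the first bound follows.

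**The second bound.** We may assume $N\ge h:=\ln(2\Lambda)$. Some caste, say caste 1, is sated at level $\ln2$. If another is sated at $h$, then (19) gives $N\le\exp_{k-2}(4\Lambda(\Lambda+1))$, which suffices.

Otherwise, the other castes eat at most $2e^{-h}=1/\Lambda$ during the whole schedule. Let $f=1-f_1$, let $g$ be the final value of $\ell_1$, and let $I_1$ be the first term of $I$. From $m_1\ge1-e^{-\ell_1}-1/\Lambda$ we get
$$(1-f)I_1\ge g(1-1/\Lambda)-1.$$
This gives first $g\le3\Lambda$, and then $g\le(1-f)I_1+4$.

Delete caste 1 and give the others the weights $f_i/f$. Their functions $m_i$ grow by a factor at most $e^g$. With $y=\Lambda-I_1$, the new schedule has depth $N-g$ and cost at most
$$fe^gy\le e^4\,\frac{ye^{\Lambda-y}}{1+I_1}\le e^4\,y(1+y)e^{-y}\frac{e^\Lambda}{1+\Lambda}\le\frac{e^{4+\Lambda}}\Lambda .$$
Here we used $fe^{-fI_1}\le1/(1+I_1)$. Apply the first bound to these $k-1$ castes. Since $\exp_j(s)+s'\le\exp_j(s+s')$ for $s,s'\ge0$, the second bound follows. ∎

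### 4.4 Proof of the lower bounds

**Several castes.** Take a population with $k\ge2$ castes and loss $L$. Splitting a caste if necessary, we may assume that all masses $f_i$ are positive. Put
$$t_0=\frac{\min(T,1)}{1+L},\qquad \Lambda=L+2,\qquad \ell_i(t)=cf_i\int_0^tv_i\quad(t\le t_0).$$
This is a schedule, and $c\pi_i\ge e^{-t_0}m_i/f_i$. The two terms of $L$ in (18) give
$$ce^{-T}t_0e^{-N}\le L,\qquad I\le e^{t_0}L\le\Lambda .$$
By Lemma 3,
$$\ln c\le N+2\ln\Lambda+C_T\le\exp_{k-2}(C_Te^\Lambda/\Lambda).$$
Hence $\ln_kc\le\Lambda-\ln\Lambda+C_T$, and consequently $\ln_{k+1}c\le\ln\Lambda+C_T$. Adding these two inequalities gives the lower bound.

**One caste.** Since $\frac{\mathrm d}{\mathrm dt}(cp+n)=-cp$, we have $cp\ge e^{-t}-n$. As $\ell=-\ln n$ is nondecreasing,
$$c^2\int_0^Tpu\,\mathrm dt\ge\int_0^Te^{-t}\,\mathrm d\ell-1\ge\int_0^Tw\ell\,\mathrm dt-1,$$
where $w=e^{-t}+e^{-T}/T$ has integral $1$. Minimizing over $\ell$ shows that $w\ell+ce^{-T}e^{-\ell}\ge w\ln(ce^{-T}/w)$. Thus (18) gives $L\ge\ln c-C_T$. Theorem 2 is proved. ∎

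## 5 Further remarks

### 5.1 How many castes?

For any fixed $T$ and $k$, Theorem 2 gives $F_1<F_2<\dots<F_{k+1}$ once $c$ is large. No fixed number of castes is therefore optimal at all densities.

Very few are needed, however, to keep the loss bounded. Let $\ln^*c$ be the least $j$ with $\ln_jc\le1$. For fixed $T$ and $c\to\infty$, the loss $L_{k(c)}$ stays bounded if and only if $k(c)\ge\ln^*c-O(1)$.

The loss of every population is nonnegative, so we also obtain the total benefit of polymorphism at fixed $T$:
$$F_\infty-F_1=\frac{\ln c+O(1)}{c^2}.$$
This is a small fraction of the output, of order $(\ln c)/c$, but it is asymptotically the whole of the monomorphic loss.

### 5.2 What is left open

Theorem 1 does not decide the case $c=16/3$, nor seasons of moderate length when $2<c<16/3$. Both theorems concern cooperating individuals, and say nothing about the resistance of castes to selfish mutants.

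## Appendix A. The weight of the variance

We prove Lemma 2, for $2<c<16/3$. Recall that $r\le1/2$.

We give one formula for $\Delta\ge0$, and another for $\Delta\le0$ after $t_*$. Both give $H=1$ at $\Delta=0$, and $x$ is bounded away from $0$ after $t_*$. So $H$ is Lipschitz in time, and almost everywhere its derivative is that of an applicable formula. The coefficients $g_0$ and $g_1$ are the derivatives of $\ln H$ along the dynamics with $u=0$ and $u=1$.

### A.1 Behind the reference trajectory

For $\Delta\ge0$, put $\tilde r=\max(r,r_*)$ and define $H\ge1$ by
$$\sinh\Big(\frac12\ln H\Big)=\beta\sinh\frac\Delta2,\qquad \beta=\frac{12\tilde r}{3+7\tilde r}.$$
We have $\beta\le\min(1,4\tilde r)$ and $\beta^2\le2\tilde r$. In particular $H\le e^\Delta$. By (9),
$$(H-1)^2=4H\beta^2\sinh^2\frac\Delta2\le\frac{\beta^2}{\tilde r}HR,\qquad g_0=\frac{\beta\cosh(\Delta/2)}{\cosh(\frac12\ln H)}\in[\beta,1].$$
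This proves (a) and the second part of (c). Moreover $g_0\le\beta+\frac{H-1}{H+1}$, so $H(2-g_0)\ge2-\beta$. This is the first part of (c).

Before $t_*$, $\beta$ is constant, and $u=1$ gives $\dot\Delta\le0$ by (5). Hence $g_1\le0$.

After $t_*$,
$$\frac{g_1}{g_0}=1+\frac\rho r-\frac{1+cx}x+\frac{6\rho}{r(3+7r)}\tanh\frac\Delta2 .$$
This increases with $\rho$, so we may use the first value in (6). With $E=e^\Delta$,
$$\frac{g_1}{g_0}\le1-\frac{2+cr}{2r}\cdot\frac{E+cr}{1+cr}\Big(1-2q\,\frac{E-1}{E+1}\Big),\qquad q=\frac{3cr}{(3+7r)(2+cr)}.$$
We have $2q\le1$ and $q(1+cr)\le1$. Indeed, both left sides increase with $c$, and at $c=16/3$ these inequalities read
$$56r^2-3r+9\ge0,\qquad 72r^2-21r-9\le0,$$
which hold on $[0,1/2]$.

It follows that $2q(E+cr)\le E+1$ for $E\ge1$. The product of the last two factors above is therefore at least $1$. Since $g_0\ge\beta$,
$$g_1\le-\beta\,\frac{2+(c-2)r}{2r}=-\frac{12+6(c-2)r}{3+7r}<2-c,$$
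because $(c-2)(3+r)\le35/3<12$. This proves (b).

### A.2 Ahead of the reference trajectory

For $t\ge t_*$ and $d=x-r\ge0$, put $H=1/y$, where
$$y(d,r)=1+2d+(1-2r)\phi(d),\qquad \phi(d)=\frac{4d}{3(1+d)}.$$
Then $y_d>0$, $y_r\le0$ and $g_0=xy_d/y$. Expanding, we find
$$2(2y-xy_d)-x\Big(\frac{y-1}d\Big)^2=\frac{4(1-2r)}{9(1+d)^2}\Big[(1-2r)(9-4r)+(8-4r)d+9d^2\Big]\ge0. \tag{20}$$
Since $R\ge d^2/x$, this proves (a). Assertion (c) follows from $H=1-O(d)$, $g_0=O(x)$ and $d^2\le xR$.

Here $\rho\le cr/2$ by (6). Therefore
$$y(2-c-g_1)\ge P:=\Big(1-x+cx-\frac{cr}2\Big)y_d+\frac{cr}2y_r-(c-2)y .$$
For fixed $(d,r)$, $P$ is affine in $c$, and it is positive at $c=0$ by (20). It thus suffices to show that $P\ge0$ at $c=16/3$, where
$$P=-\frac43+2d+\frac{10}3r+(1-2r)\Big[\Big(1+\frac{13}3d+\frac53r\Big)\phi'-\frac{10}3\phi\Big]-\frac{16}3r\phi .$$
This is concave in $r$. Its values at $r=0$ and $r=1/2$ are
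$$\frac{2d(9d^2-8d+3)}{9(1+d)^2}\qquad\text{and}\qquad\frac{18d^2-11d+3}{9(1+d)}.$$
Both quadratics have negative discriminant, so both values are nonnegative. This proves (b), and Lemma 2. ∎
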